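# Sharp Generalization Bounds for Distribution-Valued Potential Outcomes with Dependent Repeated Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

When the outcome of a unit is a probability distribution, it is usually seen through a finite, serially dependent record. The existing finite-sample bound for counterfactual representation learning with such outcomes assumes independent measurements and charges $M^{-1/2}$ for records of length $M$. In this paper, we replace the empirical quantile responses by bias-corrected ones and prove a stronger bound for the same networks and penalties. The bound allows nonstationary, strongly mixing records, including long memory. It has a fast statistical rate, and its measurement term is minimax optimal. We also determine, including logarithmic factors, how much of the conditional barycenter contrast remains unidentified with infinitely many units. In squared risk this limit is $1/M$ under independence, $\sqrt{\log M}/M$ under geometric mixing, $M^{-(1+\gamma)/2}$ under stretched-exponential mixing, and $(M\log M)^{-1/2}$ under summable polynomial mixing. It is $(M^b\log M)^{-1/(1+b)}$ when the mixing coefficients decay polynomially with exponent $b<1$.

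## 1 Introduction

A treatment may alter the spread or shape of a unit's responses without altering their mean. The difference between the quantile functions of two conditional Wasserstein barycenters describes such effects (Lin et al., 2023; Katta et al., 2024). Anonymous (2026) estimate this contrast with a shared encoder and two monotone quantile heads. Their main result, Theorem 5.1, bounds the contrast risk of the fitted network. For $n$ units, $P$ parameters and $M$ measurements per unit, it has a statistical term of order $\sqrt{P\log(nP)/n}$ and a measurement term of order $M^{-1/2}$. It requires independent measurements within each unit, and the dependent case is left open. Activity traces and transaction histories, the motivating examples, are time series.

Dependence raises two difficulties. First, the term $M^{-1/2}$ reflects a bias of empirical quantiles. The known optimal correction uses exact formulas for order statistics of independent samples (Bourarach et al., 2026), and these fail when each unit has its own unknown dynamics. Second, weak dependence within units can imitate heterogeneity between units. The best possible accuracy therefore changes, and a sharp bound must say by how much.

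Our **contributions** are as follows.

1. We construct a corrected quantile response from one strongly mixing record. Training on it strengthens Theorem 5.1 of Anonymous (2026): independence is removed, the statistical term is localized, and the measurement term is smaller even for independent records (Theorem 5.2).
2. We find the exact order of the identification limit under finite-range, geometric, stretched-exponential and polynomial mixing with any exponent (Theorem 3.3).
3. We prove matching minimax bounds for all $n$ and $M$, so no estimator has a smaller measurement term in general (Theorem 5.3).

## 2 Related Work

**Counterfactual representation learning.** Risk bounds based on balanced representations originate with Shalit et al. (2017). Anonymous (2026) treat distribution-valued outcomes and add a reconstruction penalty. We use their causal model, network class and transfer inequality.

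**Barycenters from finitely many measurements.** Bigot et al. (2018) and Zhou & Müller (2024) analyze empirical-measure responses. Peng et al. (2026) relate the problem to binomial mixtures and show nonidentification. The closest result is that of Bourarach et al. (2026). For independent measurements without covariates, they show that the minimax unsquared $W_2$ risk has order $n^{-1/2}+M^{-1/2}+\{M\log(2n)\}^{-1/4}$. Our measurement term reduces to the square of their last two terms under independence, and we do not claim that special case as new. Related binomial rates are due to Tian et al. (2017), Vinayak et al. (2019) and Lee & Kennedy (2026). For dependent panels, Okui & Yanagi (2019) study jackknife corrections of fixed order.

**Techniques.** Polynomial bias correction and moment-matching lower bounds go back to Lepski et al. (1999); see Han et al. (2018) for a localized version. We borrow Cantor-type blocking from Merlevède et al. (2009). Our positivity argument is the local-lemma induction for hard-core partition functions (Shearer, 1985; Scott & Sokal, 2005), whose link to finitely dependent processes is discussed by Holroyd & Liggett (2016). Median-of-means pilots and localization by Bernstein's inequality are standard. The new steps are the corrected response under mixing and the multiscale decomposition in Appendix D.

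## 3 Setup and Identification

**Units and causal target.** We rescale the measurement interval to $[0,1]$. Write $\|\cdot\|$ for the norm of $\mathsf H=L^2(0,1)$, $\mathcal Q\subset\mathsf H$ for the nondecreasing $[0,1]$-valued functions, and $Q_Y$ for the quantile function of $Y$. The tuples $(X_i,A_i,Y_i(0),Y_i(1))$, $i\le n$, are i.i.d. Here $X_i$ lies in a compact metric space $\mathcal X$, $A_i\in\{0,1\}$, and $Y_i(a)$ is a probability measure on $[0,1]$. Put

$$q_a^\star(x)=\mathbb E[Q_{Y(a)}\mid X=x],\qquad \Delta^\star=q_1^\star-q_0^\star,\qquad \mathcal E_\Delta=\mathbb E_X\|\widehat\Delta(X)-\Delta^\star(X)\|^2 .$$

**Assumption 3.1 (Causal conditions).** The factual measure is $Y=Y(A)$, we have $(Y(0),Y(1))\perp A\mid X$, and $0<\mathbb P(A=1\mid X)<1$.

It follows that $q_a^\star(X)=\mathbb E[Q_Y\mid X,A=a]$.

**Dependent records.** We observe $X_i$, $A_i$ and a record $Z_{i1},\dots,Z_{iM_i}$. The strong mixing coefficient of a record is

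$$\alpha(g)=\sup|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|,$$

where the supremum is over $t$, $E\in\sigma(Z_j:j\le t)$ and $E'\in\sigma(Z_j:j\ge t+g)$. Dividing by $\mathbb P(E)\mathbb P(E')$ inside the supremum defines the larger coefficient $\psi(g)$. Fix a known envelope $\mathsf a$ from Table 1.

**Assumption 3.2 (Measurements).** Unit $i$ has a latent law $\Pi_i$ on $[0,1]^{M_i}$ whose marginals all equal $Y_i$ and whose coefficients satisfy $\alpha\le\mathsf a$. Given the $\sigma$-field $\mathcal G$ generated by all tuples, counts and laws $\Pi_i$, the records are independent with laws $\Pi_i$.

Counts and dynamics may depend on the outcomes, and stationarity is not required. The sampling model of Anonymous (2026) is the first row of Table 1 with $g_*=0$.

**Table 1:** Envelopes ($a_0,a_1>0$), the associated functions $\Lambda$ and $s$, and the identification limits.

| Envelope $\mathsf a(g)$ | $\Lambda(M)$ | $s(x)$ | Order of $\tau(M,\infty)$ |
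|---|---|---|---|
| $a_0\mathbf 1(g\le g_*)$ | $M$ | $x^{-1/2}$ | $1/M$ |
| $a_0e^{-a_1g}$ | $M/\log(eM)$ | $x^{-1/2}$ | $\sqrt{\log(eM)}/M$ |
| $a_0e^{-a_1g^\gamma}$, $0<\gamma<1$ | $M^\gamma$ | $x^{-1/2}$ | $M^{-(1+\gamma)/2}$ |
| $a_0g^{-b}$, $b>1$ | $\log(eM)$ | $x^{-1/2}$ | $\{M\log(eM)\}^{-1/2}$ |
| $a_0g^{-b}$, $b=1$ | $\log(eM)$ | $\sqrt{\log(ex)/x}$ | $M^{-1/2}$ |
| $a_0g^{-b}$, $0<b<1$ | $\log(eM)$ | $x^{-b/(1+b)}$ | $\{M^b\log(eM)\}^{-1/(1+b)}$ |

We call the first four rows *short memory* and the last two *long memory*. For $v\in[1,\infty]$, define

$$\tau(M,v)=\frac{s(M/\ell_*)}{\ell_*},\qquad \ell_*=\min\{\Lambda(M),\log(ev)\}.\tag{1}$$

Under short memory, $\tau(M,v)=(M\ell_*)^{-1/2}$. In every row, $s$ is nonincreasing and $\sqrt x\,s(x)$ is nondecreasing on $[1,\infty)$. Hence

$$\sqrt{\ell/\ell'}\le\frac{s(M/\ell')/\ell'}{s(M/\ell)/\ell}\le\ell/\ell'\qquad(1\le\ell'\le\ell\le M).\tag{2}$$

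Since $\Lambda$ is nondecreasing, $\tau$ is nonincreasing in both arguments. Constants $c,C$ depend only on the envelope unless stated otherwise.

Fix $d\ge1$ and $\eta\in(0,1/2]$. Let $\mathfrak P_M$ be the class of models satisfying Assumptions 3.1 and 3.2 in which the units, including $\Pi_i$, are i.i.d., $M_i=M$, $\mathcal X=[0,1]^d$, both propensities are at least $\eta$, and both $q_a^\star$ are $1$-Lipschitz.

**Theorem 3.3 (Identification limit).** *For every envelope in Table 1 and every $M\ge1$,*

$$\sup\ \mathbb E_X\|\Delta_P^\star(X)-\Delta_{P'}^\star(X)\|^2\asymp\tau(M,\infty),$$

*where the supremum is over $P,P'\in\mathfrak P_M$ with the same law of $(X,A,Z_{1:M})$. Under short memory, the lower bound holds even when every record is a window of a strictly stationary process on $\mathbb Z$ with $\psi\le\mathsf a$.*

Appendix F gives the proof. Geometric mixing thus costs exactly a factor $\sqrt{\log M}$ relative to independence. Neither stationarity nor $\psi$-mixing removes that factor.

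## 4 Counterfactual Generalization

We recall the framework of Anonymous (2026). Let $P_K$ be the orthogonal projection onto functions that are constant on $K$ equal bins. Put $q^\star_{a,K}=P_Kq_a^\star$ and $G_K=\mathbb E\|\Delta^\star-P_K\Delta^\star\|^2$. A candidate $\theta=(\Phi,h_0,h_1,\Psi)\in\Theta$ consists of an encoder into a metric space, two heads with values in $P_K\mathcal Q\subset\mathcal Q$, and a decoder. It predicts $f_{\theta,a}=h_a\circ\Phi$ and the contrast $f_{\theta,1}-f_{\theta,0}$.

Let $D_\theta$ be the $W_1$ distance between the laws of $\Phi(X)$ in the two arms, and set

$$R_\theta=\sum_a\mathbb E[d_{\mathcal X}(X,\Psi\Phi X)\mid A=a],\qquad \mathcal S(\theta)=\sum_a\mathbb E[\|f_{\theta,a}(X)-q^\star_{a,K}(X)\|^2\mid A=a].$$

For $\lambda_D,\lambda_R\ge0$, write $\mathrm{pen}_\lambda=\lambda_DD_\theta+\lambda_RR_\theta$ and $J_\lambda=\mathcal S+\mathrm{pen}_\lambda$.

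**Assumption 4.1 (Regularity).** The maps $q_a^\star$, $h_a$ and $\Psi$ have Lipschitz constants at most $L_{q,a}$, $L_{h,a}$ and $L_\Psi$, uniformly over $\Theta$.

With $p_a=\mathbb P(A=a)$, put $C_D=2\sum_ap_{1-a}(L_{h,a}+L_{q,a}L_\Psi)$, $C_R=2\sum_ap_{1-a}L_{q,a}$, and

$$T_\lambda(\theta)=2(C_D-\lambda_D)_+D_\theta+2(C_R-\lambda_R)_+R_\theta .$$

**Proposition 4.2 (Anonymous, 2026, inequality (54)).** *Under Assumption 4.1, every $\theta\in\Theta$ satisfies $\mathcal E_\Delta(\theta)\le G_K+2J_\lambda(\theta)+T_\lambda(\theta)$.*

Appendix C recalls the short proof. It remains to control $J_\lambda$ from dependent records.

## 5 Estimator and Finite-Sample Analysis

### 5.1 Corrected responses and objective

Let $e_k(u)=\sqrt2\cos(\pi ku)$. Since $Q_Y(u)=\int_0^1\mathbf 1\{F_Y(y)<u\}\,dy$, we have

$$\langle Q_Y,e_k\rangle=-\frac{\sqrt2}{\pi k}\int_0^1\sin\{\pi kF_Y(y)\}\,dy,\qquad k\ge1.\tag{3}$$

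Define $\|w\|_*=|\langle w,1\rangle|+\sum_{k\ge1}|\langle w,e_k\rangle|/k$. By (3) and Parseval's identity,

$$|\langle w,q\rangle|\le\|w\|_*\qquad\text{for all }q\in\mathcal Q.\tag{4}$$

We keep the low-frequency coefficients of the empirical quantile function. At higher frequencies we insert nearly unbiased estimates of the sines in (3).

**Proposition 5.1 (Corrected response).** *For $M\ge1$ and $1\le v<\infty$, there is an explicit $\mathsf H$-valued function $\widehat Q=\widehat Q^{\rm lo}+\widehat Q^{\rm hi}$ of a record of length $M$ with the following properties, where $\tau=\tau(M,v)$. For every record,*

$$\|\widehat Q^{\rm lo}\|\le1,\qquad \|\widehat Q^{\rm hi}\|_*+\|\widehat Q^{\rm hi}\|^2\le Cv^{1/4}\tau.\tag{5}$$

*For every record law with common marginal $Y$ and $\alpha\le\mathsf a$,*

$$\|\mathbb E\widehat Q-Q_Y\|_*+\|\mathbb E\widehat Q-Q_Y\|^2\le C\tau.\tag{6}$$

Appendices A and B give the construction and proof.

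Suppose each class $\{f_{\theta,a}:\theta\in\Theta\}$ contains an $n^{-2}$-net of size at most $N$ for the norm $\sup_x\|\cdot\|$. Let $n_a$ be the arm sizes, and put

$$\mathcal H=\log(24N/\delta),\qquad \nu=\mathcal H/\min(n_0,n_1).$$

For the networks of Anonymous (2026), the parameter cover in their Appendix F gives $\mathcal H=O(P\log\{n(P+1)\}+\log(1/\delta))$ at fixed depth, dimensions and norm bounds.

Within each arm, rank the units by increasing $M_i$, breaking ties by index. Compute $\widehat Q_i$ with $v_i=\max\{1,\mathrm{rank}(i)/\mathcal H\}$. We train with $\widetilde J_\lambda=\widehat L+\widetilde{\mathrm{pen}}_\lambda$, where

$$\widehat L(\theta)=\sum_a\frac1{n_a}\sum_{i:A_i=a}\Big\{\frac1{M_i}\sum_jZ_{ij}^2-2\langle\widehat Q_i,f_{\theta,a}(X_i)\rangle+\|f_{\theta,a}(X_i)\|^2\Big\}.$$

Up to a constant in $\theta$, this is least squares with targets $P_K\widehat Q_i$. The term $\widetilde{\mathrm{pen}}_\lambda$ is any empirical version of the penalty. Its one-sided errors are

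$$\Omega_\lambda^+=\sup_\theta(\mathrm{pen}_\lambda-\widetilde{\mathrm{pen}}_\lambda)_+,\qquad \Omega_\lambda^-=\sup_\theta(\widetilde{\mathrm{pen}}_\lambda-\mathrm{pen}_\lambda)_+ .$$

### 5.2 Error of the fitted estimator

The new measurement term is

$$\Xi=\sum_a\frac1{n_a}\sum_{i:A_i=a}\tau(M_i,v_i).$$

**Theorem 5.2 (Contrast risk with dependent measurements).** *Let Assumptions 3.1, 3.2 and 4.1 hold, let $\delta\in(0,1)$, and condition on treatment labels for which $\nu\le1$. With probability at least $1-\delta$, the following hold for all $\lambda_D,\lambda_R\ge0$. Every $\theta\in\Theta$ satisfies*

$$\mathcal E_\Delta(\theta)\le G_K+2\widetilde J_\lambda(\theta)+2\Omega_\lambda^++C(\sqrt\nu+\Xi)+T_\lambda(\theta).\tag{7}$$

*For any returned $\widehat\theta$, put $\epsilon_{\rm opt}=\widetilde J_\lambda(\widehat\theta)-\inf\widetilde J_\lambda$ and $\mathcal B=\inf J_\lambda+\Omega_\lambda^++\Omega_\lambda^-+\epsilon_{\rm opt}$. Then*

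$$\mathcal E_\Delta(\widehat\theta)\le G_K+2\mathcal B+C\big\{\sqrt{\nu\min(\mathcal B,1)}+\nu+\Xi\big\}+T_\lambda(\widehat\theta).\tag{8}$$

*If both propensities are at least $\eta$, then also*

$$\mathcal E_\Delta(\widehat\theta)\le G_K+C\eta^{-1}(\mathcal B+\nu+\Xi).\tag{9}$$

*For common counts $M_i=M$, we have $\Xi\le4\tau(M,1/\nu)$.*

Appendix C gives the proof. Inequalities (7) and (8) correspond to (23) and (24) of Anonymous (2026). Their empirical penalty does not involve the records. Their bounds $\Omega_\lambda^+\le\Gamma_{\lambda,K,n}-\Gamma_{0,K,n}$ and $\Omega_\lambda^-\le\Gamma_{\lambda,K,n}-\Gamma_{0,K,n}+\lambda_Db_{\rm OT}$ therefore still apply, on their covariate event. The discretization, approximation, penalty and optimization terms keep their original coefficients. The other two terms improve, up to constants.

* The statistical term in (8) is never larger than their $\sqrt\nu$, and it has order $\nu$ when $\mathcal B=O(\nu)$.
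* Under short memory, $\tau(M_i,v_i)\le M_i^{-1/2}$ for every unit. With common counts, $\Xi$ is smaller than their measurement term by the factor $\sqrt{\min\{\Lambda(M),\log(e/\nu)\}}$.

### 5.3 Optimality under a fixed overlap lower bound

**Theorem 5.3 (Minimax rate).** *For every envelope in Table 1 and all $n,M\ge1$,*

$$\inf_{\widehat\Delta}\ \sup_{P\in\mathfrak P_M}\mathbb E_P\,\mathcal E_\Delta\asymp n^{-2/(d+2)}+\tau(M,n),$$

*with constants depending only on $\mathsf a$, $d$ and $\eta$. Local averages of corrected responses attain the upper bound. The lower bound $c\,\tau(M,n)$ already holds for randomized treatment and barycenters that are constant in $x$.*

Appendix F gives the proof. By (2), $\tau(M,1/\nu)\asymp\tau(M,n)$ whenever $\nu\le n^{-c'}$ for a fixed $c'>0$. In that range, the measurement term of Theorem 5.2 for common counts is optimal. Under short memory, dependence does not affect the rate while $\log(en)\le\Lambda(M)$. Beyond that point, more units no longer reduce the order of the measurement error.

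## 6 Conclusion

Changing only the training responses gives a counterfactual risk bound that holds for dependent records, has a fast statistical rate and has an optimal measurement term. The decay of the mixing coefficients determines how accurately the contrast can be identified.

**Limitations and future work.** The results concern corrected responses and do not improve the guarantee for training on raw empirical quantiles. The correction needs a valid envelope, its constants are not optimized, and we report no experiments. Optimality is proved for common counts. For envelopes between geometric and finite range, our results determine the identification limit only up to $\sqrt{\log M}$.

## A Complex Exponentials from a Mixing Record

Throughout this appendix, $(\xi_j)$ is a binary sequence with common mean $p$ and $\alpha\le\mathsf a$. We use two standard covariance inequalities (Rio, 2017). For functions $U,U'$ of a past and a future at lag $g$, we have $|\mathbb EUU'-\mathbb EU\,\mathbb EU'|\le\alpha(g)$ if both take values in $[0,1]$. For bounded complex functions the bound is $16\alpha(g)\|U\|_\infty\|U'\|_\infty$.

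Set $\beta=1+b/2$ in the last row of Table 1 and $\beta=2$ otherwise. Put $\kappa=2/(\beta-1)\ge2$.

### A.1 Block means

**Lemma A.1.** *The mean $\bar\xi$ of $B$ consecutive terms satisfies $\|\bar\xi-p\|_{L^\beta}\le C_*s(B)$, where $C_*$ depends only on $\mathsf a$.*

*Proof.* When $\beta=2$, use $\operatorname{Var}\bar\xi\le B^{-1}\{1+2\sum_{g<B}\mathsf a(g)\}$.

For $b<1$, we derive a tail bound of the Fuk–Nagaev type (cf. Rio, 2017). Let $\mathcal F_j$ be the natural filtration, trivial before the block starts. For $g\ge1$, put $d_j=\xi_j-\mathbb E[\xi_j\mid\mathcal F_{j-g}]$. The definition of $\alpha$ gives $\mathbb E|\mathbb E[\xi_j\mid\mathcal F_{j-k}]-p|\le2\mathsf a(k)$. Thus $|\mathbb Ed_id_j|\le4\mathsf a(j-i)$ for $0<j-i<g$, and $\mathbb Ed_id_j=0$ for $j-i\ge g$. Apply Chebyshev's inequality to $\sum d_j$ and Markov's inequality to the remainder:

$$\mathbb P(B|\bar\xi-p|>t)\le CB(g^{1-b}t^{-2}+g^{-b}t^{-1}).$$

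For $t\ge1$, the choice $g=\lceil t\rceil$ gives $CBt^{-1-b}$. Since $\beta<1+b$, integrating this tail proves the claim. □

### A.2 Exponentially small bias

**Lemma A.2.** *Let $r,B\ge1$ be integers with $\mathsf a(B)\le e^{-6\kappa r}$, and put $\sigma=2C_*s(B)$. For $|\omega|\le r/(45\sigma)$, there is a function $\chi$ of $18rB$ consecutive terms, not depending on their law, such that*

$$|\chi|\le e^{\kappa r},\qquad|\mathbb E\chi-e^{i\omega p}|\le8e^{-r}.$$

*Proof.* Form $9r$ blocks of length $B$, separated by gaps of length $B$. Round each block mean to an adjacent point of $(\sigma/2)\mathbb Z$, without bias and using independent randomization. The rounded values $W_j$ have mean $p$ and satisfy $\|W_j-p\|_{L^\beta}\le\sigma$. Let $U$ be the lower median of the last $8r$ values, and define

$$T=e^{i\omega U}\sum_{k=0}^{r-1}\frac{(i\omega)^k}{k!}\prod_{j=1}^k(W_j-U),\qquad\chi=\mathbb E\big[T\,\mathbf 1(|T|\le e^{\kappa r})\mid\xi\big].$$

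First suppose that the $W_j$ are independent. If $|U-p|>t$, then at least $4r$ of the last $8r$ values deviate from $p$ by more than $t$. Hence $\mathbb P(|U-p|>t)\le(4\sigma/t)^{4r}$. Integration gives $\mathbb E|U-p|^{2r}\le2(4\sigma)^{2r}\le(6\sigma)^{2r}$.

Given $U$, the $k$th product has mean $(p-U)^k$. Taylor's theorem yields

$$|\mathbb ET-e^{i\omega p}|\le(6\sigma|\omega|)^r/r!\le(6e/45)^r\le e^{-r}.$$

The $\beta$th absolute moment of that product is at most $\mathbb E(\sigma+|U-p|)^{\beta k}\le(7\sigma)^{\beta k}$. Therefore $\mathbb E|T|^\beta\le e^{7\beta\sigma|\omega|}\le e^r$. Truncation changes the mean by at most $e^re^{-(\beta-1)\kappa r}=e^{-r}$.

Now consider the actual joint law. The total variation distance between the law of $(W_{<j},W_j)$ and the product of the laws of $W_{<j}$ and $W_j$ is

$$\sum_w\sup_E\big|\mathbb P(W_{<j}\in E,W_j=w)-\mathbb P(W_{<j}\in E)\mathbb P(W_j=w)\big|\le\sum_w\min\{\mathsf a(B),\mathbb P(W_j=w)\}.$$

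Here we averaged over the rounding and used the covariance inequality. For $t\ge1$, at most $5t$ grid points lie within $t\sigma$ of $p$, and the others have total probability at most $1/t$. Take $t=e^{(\kappa+4)r}$. Then $\mathsf a(B)\le t^{-2}$, so the sum is at most $6/t$.

Summing over $j$, the joint law is within $54r/t$ of the product of its marginals. Dependence therefore changes the truncated mean by at most $108re^{-4r}\le6e^{-r}$. The three errors add to at most $8e^{-r}$. □

### A.3 Products over Cantor-type blocks

**Lemma A.3.** *There are constants $\ell_0\ge3$ and $0<c_0\le1/(12\kappa)$ with the following property. If $\ell_0\le\ell\le c_0\Lambda(M)$ and $|\omega|\le c\ell/s(M/\ell)$, there is a function $\chi_\omega$ of $\xi_1,\dots,\xi_M$, not depending on their law, such that*

$$|\chi_\omega|\le e^{\kappa\ell},\qquad|\mathbb E\chi_\omega-e^{i\omega p}|\le\ell^{-\kappa}.$$

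*Proof.* Put $r=\lceil(\kappa+1)\log\ell\rceil+3$, and choose $\ell_0$ so that $r\le\ell$ for all $\ell\ge\ell_0$. Let $j_*$ be the largest integer with $2^{j_*}r\le\ell$. Set $B=\lfloor M/(36\ell)\rfloor$ and $\mathsf g(x)=\min\{g\ge1:\mathsf a(g)\le e^{-x}\}$.

A level-$0$ statistic is that of Lemma A.2 at frequency $2^{-j_*}\omega$. A level-$j$ statistic is the product of two level-$(j-1)$ statistics, computed on windows separated by a gap of length $\mathsf g(2\kappa r2^j)$. Let $\chi_\omega$ be the level-$j_*$ statistic.

The level-$0$ windows occupy at most $M/2$ positions. The construction therefore fits in the record, and the mixing condition of Lemma A.2 holds, provided that

$$36\ell\,\mathsf g(6\kappa r)+2\sum_{j=1}^{j_*}2^{j_*-j}\mathsf g(2\kappa r2^j)\le M.\tag{10}$$

For finite-range, geometric, stretched-exponential and polynomial envelopes, $\mathsf g(x)$ is at most $C$, $Cx$, $Cx^{1/\gamma}$ and $Ce^{x/b}$, respectively, when $x\ge1$. The left side of (10) is then at most $C\ell$, $C\ell\log\ell$, $C\ell^{1/\gamma}$ and $e^{C\ell}$. In each case (10) holds once $c_0$ is small. The frequency condition of Lemma A.2 holds because $2^{j_*}r\ge\ell/2$ and $s(B)\le Cs(M/\ell)$.

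A level-$j$ statistic is bounded by $e^{\kappa r2^j}$. Let $\varepsilon_j$ be its largest bias for $\exp(i2^{j-j_*}\omega p)$, over all positions of its window. For $j\ge1$, the covariance of its two factors has modulus at most $16e^{-\kappa r2^j}\le e^{-r}$. Since the targets have modulus one,

$$1+\varepsilon_j\le(1+\varepsilon_{j-1})^2+e^{-r}.$$

Starting from $\varepsilon_0\le8e^{-r}$, we obtain $\log(1+\varepsilon_{j_*})\le9\cdot2^{j_*}e^{-r}\le\ell^{-\kappa}/2$. Hence $\varepsilon_{j_*}\le\ell^{-\kappa}$. □

## B Repeated-Measurement Error

*Proof of Proposition 5.1.* Let $\ell=c_0\ell_*$, with $\ell_*$ as in (1). By (2), $s(M)/\ell\le C\tau$ and $s(M/\ell)/\ell\le C\tau$ whenever $\ell\ge1$.

Suppose first that $\ell\ge\ell_0$. Put $k_0=\ell^{-\kappa/2}/s(M)$. Choose a real number $k_1\ge c/\tau$ such that Lemma A.3 applies for $|\omega|\le\pi k_1$. Let $\widehat Q^{\rm lo}$ be the projection of the empirical quantile function onto the span of $1$ and the $e_k$ with $k\le k_0$. Define

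$$\widehat Q^{\rm hi}=-\sum_{k_0<k\le k_1}\frac{\sqrt2\,e_k}{\pi k}\int_0^1\operatorname{Im}\chi_{\pi k}\big((\mathbf 1\{Z_j\le y\})_{j\le M}\big)\,dy .$$

Clearly $\|\widehat Q^{\rm lo}\|\le1$. Since $\sum_{k>x}k^{-2}\le2/x$ for all $x>0$,

$$\|\widehat Q^{\rm hi}\|_*+\|\widehat Q^{\rm hi}\|^2\le4e^{2\kappa\ell}/k_0\le4e^{3\kappa\ell}s(M)/\ell\le Cv^{1/4}\tau.$$

The last step uses $3\kappa c_0\le1/4$. This proves (5).

The constant coefficient of $\widehat Q$ is the sample mean, which is unbiased. For each $y$, the indicators $\mathbf 1\{Z_j\le y\}$ satisfy the hypotheses of Appendix A with $p=F_Y(y)$. By (3), the bias of the $k$th coefficient is at most $d_k/k$, where $d_k\le2$ bounds the bias for the sine uniformly in $y$. There are three ranges.

* For $k\le k_0$, Lemma A.1 and $|e^{it}-1-it|\le2|t|^\beta$ give $d_k\le C\{ks(M)\}^\beta$.
* For $k_0<k\le k_1$, Lemma A.3 gives $d_k\le\ell^{-\kappa}$.
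* For all other $k$, the estimate is zero and $d_k\le1$.

Using $\kappa(\beta-1)=2$, we bound the left side of (6) by

$$3\sum_k\frac{d_k}{k^2}\le C\Big\{s(M)^\beta k_0^{\beta-1}+\frac{\ell^{-\kappa}}{k_0}+\frac1{k_1}\Big\}\le C\Big\{\frac{s(M)}\ell+\tau\Big\}\le C\tau .$$

If $\ell<\ell_0$, take $k_0=1/s(M)$ and $\widehat Q^{\rm hi}=0$. The same calculation bounds the left side of (6) by $Cs(M)$. This is at most $C\tau$ because $\ell_*$ is bounded. □

## C Proof of the Learned-Estimator Bound

*Proof of Proposition 4.2.* The function $z\mapsto\|h_a(z)-q^\star_{a,K}(\Psi z)\|^2$ is $2(L_{h,a}+L_{q,a}L_\Psi)$-Lipschitz. At $z=\Phi x$, it differs from $\|f_{\theta,a}(x)-q^\star_{a,K}(x)\|^2$ by at most $2L_{q,a}d_{\mathcal X}(x,\Psi\Phi x)$. The risk of $f_{\theta,a}$ in arm $1-a$ therefore exceeds its risk in arm $a$ by at most $2(L_{h,a}+L_{q,a}L_\Psi)D_\theta+2L_{q,a}R_\theta$. Average over the arms and use

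$$\mathcal E_\Delta(\theta)\le G_K+2\sum_a\mathbb E\|f_{\theta,a}(X)-q^\star_{a,K}(X)\|^2,\tag{11}$$

which follows from the orthogonality of $P_K$. □

**Lemma C.1.** *Let $\widehat L^\star$ be the value of $\widehat L$ at the predictors $q^\star_{a,K}$. With probability at least $1-\delta$, we have $\widehat L^\star\ge-C(\sqrt\nu+\Xi)$ and*

$$|\widehat L(\theta)-\widehat L^\star-\mathcal S(\theta)|\le C\{\sqrt{\nu\mathcal S(\theta)}+\nu+\Xi\}\qquad\text{for all }\theta\in\Theta.$$

*Proof.* Fix an arm $a$ and index its $m=n_a$ units by rank. Write $\tau_i=\tau(M_i,v_i)$ and $\Sigma=\sum_i\tau_i$. The sequence $\tau_i$ is nonincreasing, so $\tau_i\le\Sigma/i$.

For a net element $f$, put $u_i=f(X_i)-q^\star_{a,K}(X_i)$. Let $\widehat S=m^{-1}\sum\|u_i\|^2$, and let $S$ be its population value. Since $u_i$ is constant on bins, unit $i$ contributes $\|u_i\|^2-2\langle\widehat Q_i-q_a^\star(X_i),u_i\rangle$ to the loss difference. Write $\mathbb E'$ for expectation given $\mathcal G$, and decompose

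$$\widehat Q_i-q_a^\star(X_i)=\{Q_{Y_i}-q_a^\star(X_i)\}+\{\mathbb E'\widehat Q_i-Q_{Y_i}\}+\{\widehat Q_i^{\rm lo}-\mathbb E'\widehat Q_i^{\rm lo}\}+\{\widehat Q_i^{\rm hi}-\mathbb E'\widehat Q_i^{\rm hi}\}.$$

We bound the average inner product of each term with $u_i$. Each concentration bound below fails with probability at most $2e^{-\mathcal H}$.

Neither $\widehat S-S$ nor the first average depends on the ranking. Each is a mean of bounded, centered i.i.d. variables with variance at most $S$. Bernstein's inequality bounds both by $C(\sqrt{\nu S}+\nu)$. The second average is at most $C\Sigma/m$, by (4) and (6). Given $\mathcal G$, Hoeffding's inequality bounds the third by $C\sqrt{\nu\widehat S}\le C(\sqrt{\nu S}+\nu)$.

By (4) and (5), the $i$th summand of the fourth average has modulus at most $Cv_i^{1/4}\tau_i$. Bound the summands with $i\le\mathcal H$ directly, and apply Hoeffding's inequality given $\mathcal G$ to the rest. The average is at most

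$$\frac Cm\Big\{\Sigma+\Big(\mathcal H\sum_{i>\mathcal H}(i/\mathcal H)^{1/2}\,\frac{\Sigma^2}{i^2}\Big)^{1/2}\Big\}\le\frac{C\Sigma}m .$$

Next, $\mathbb E'Z_{ij}^2=\|Q_{Y_i}\|^2$. The conditional mean of the contribution of unit $i$ to $\widehat L^\star$ is therefore at least $\|Q_{Y_i}-q^\star_{a,K}(X_i)\|^2-C\tau_i\ge-C\tau_i$. The high-frequency part of its fluctuation is bounded as in the last display. The remaining part is bounded and contributes at most $C\sqrt\nu$ by Hoeffding's inequality.

Over both arms and their nets, the failure probability is at most $2(4N+2)\cdot2e^{-\mathcal H}\le\delta$. Finally, (5) gives $\|\widehat Q_i\|\le Cn^{1/8}$. Replacing a predictor by its net representative changes the empirical and population losses by at most $C/n\le C\nu$. □

*Proof of Theorem 5.2.* Work on the event of Lemma C.1, which does not involve $\lambda$. Since $\mathcal S\le2$, we have $J_\lambda\le\widetilde J_\lambda+\Omega_\lambda^++C(\sqrt\nu+\Xi)$. Proposition 4.2 gives (7).

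Now compare $\widehat\theta$ with a sequence of candidates approaching $\inf J_\lambda$. The constant $\widehat L^\star$ cancels. Using $\mathcal S\le\min(J_\lambda,2)$ along that sequence,

$$J_\lambda(\widehat\theta)\le\mathcal B+C\Big\{\sqrt{\nu\mathcal S(\widehat\theta)}+\sqrt{\nu\min(\mathcal B,1)}+\nu+\Xi\Big\}.$$

Since $\mathcal S(\widehat\theta)\le\min\{J_\lambda(\widehat\theta),2\}$, this implies $\mathcal S(\widehat\theta)\le C\{\min(\mathcal B,1)+\nu+\Xi\}$. Substituting this back and applying Proposition 4.2 gives (8). Under overlap, the sum in (11) is at most $\mathcal S/\eta$, which gives (9).

For common counts, (2) yields

$$\frac{\tau(M,v_i)}{\tau(M,n_a/\mathcal H)}\le\frac{\log(en_a/\mathcal H)}{\log(ev_i)}\le1+\log\frac{n_a}{\mathrm{rank}(i)}.$$

The right side averages to at most $2$ in each arm. Hence $\Xi\le4\tau(M,1/\nu)$. □

## D Signed Mixtures of Stationary Records

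In this appendix the envelope is geometric, stretched-exponential or polynomial. Call a law on $\{-1,1\}^M$ *admissible* if it is a window of a strictly stationary process on $\mathbb Z$ with $\psi\le\mathsf a$. For a complex measure $\rho$, define

$$\|\rho\|_{\rm at}=\inf\Big\{\sum_j|c_j|:\ \rho=\sum_jc_j\Pi_j,\ c_j\in\mathbb C,\ \Pi_j\text{ admissible}\Big\},$$

where the sums are finite. This is a norm on the span of the admissible laws. For $\mu\in\mathbb C$, let $P_\mu(z)=\prod_{j\le M}(1+\mu z_j)/2$.

**Proposition D.1.** *If $|\mu|\le1/2$, then $\|P_\mu\|_{\rm at}\le\exp\{C\Lambda(M)+2M|\mu|^2\}$.*

Write $\mu=x+iy$, $\zeta_j=z_j/(1+xz_j)$ and $\zeta_S=\prod_{j\in S}\zeta_j$. Each $\zeta_j$ is real and centered under $P_x$. Moreover,

$$P_\mu=P_x\prod_j(1+iy\zeta_j)=P_x\sum_{S\subset[1,M]}(iy)^{|S|}\zeta_S,\qquad|iy\zeta_j|\le1,\qquad|1+iy\zeta_j|\le e^{2y^2}.\tag{12}$$

The *spacings* of a finite set of integers are the differences between its successive elements. A *$g$-cluster* is a nonempty finite set whose spacings are all at most $g$.

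### D.1 Processes with prescribed cluster coefficients

Fix $1\le g\le M$ and put $\varepsilon_g=\min\{1,\mathsf a(g)\}/(32M^2)$. Let $\varphi$ be a translation-invariant function on $g$-clusters that vanishes on clusters of diameter at least $M$. Extend it multiplicatively over the maximal $g$-clusters of a finite set, with $\varphi(\emptyset)=1$. For an integer interval $B$, let $w_B=\sum\varphi(S)\zeta_S$, where the sum is over $g$-clusters with the same endpoints as $B$.

**Lemma D.2.** *Let $\rho_\varphi=P_x\sum_{S\subset[1,M]}\varphi(S)\zeta_S$. If $\varphi$ is real and $\sup_B\|w_B\|_\infty\le\varepsilon_g$, then $\rho_\varphi$ is admissible. If $\varphi$ is complex and $\sup_B\|w_B\|_\infty\le\varepsilon_g/2$, then $\|\rho_\varphi\|_{\rm at}\le3^{M/g+2}$.*

*Proof.* Let $\varphi$ be real and write $\varepsilon=\varepsilon_g$. For finite $V\subset\mathbb Z$, put $f_V=\sum_{S\subset V}\varphi(S)\zeta_S$. The $\zeta_j$ are centered, so the $f_V$ are consistent, translation-invariant signed densities of mass one with respect to the product law with mean $x$. They factorize over sets at distance greater than $g$.

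To prove positivity, fix $z$. For a finite collection $\mathcal I$ of intervals, each with at most $M$ points, let $\mathcal Z(\mathcal I)$ be the sum of $\prod_Bw_B$ over subcollections whose members are at mutual distance greater than $g$. If $V$ is an interval and $\mathcal I$ consists of all its subintervals of this kind, then $f_V=\mathcal Z(\mathcal I)$. We claim that

$$\mathcal Z(\mathcal I)>0,\qquad|\mathcal Z(\mathcal I)/\mathcal Z(\mathcal I\setminus\{B\})-1|\le2\varepsilon\quad(B\in\mathcal I).$$

Indeed, $\mathcal Z(\mathcal I)=\mathcal Z(\mathcal I\setminus\{B\})+w_B\mathcal Z(\mathcal I')$, where $\mathcal I'$ omits the at most $4M^2$ intervals within distance $g$ of $B$. By induction on $|\mathcal I|$,

$$\mathcal Z(\mathcal I')/\mathcal Z(\mathcal I\setminus\{B\})\le(1-2\varepsilon)^{-4M^2}\le2 .$$

This proves the claim. Kolmogorov's extension theorem now gives a stationary process with $\psi(k)=0$ for $k>g$.

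Let $V$ end at $t$, and let $V'$ be an interval starting at $t+1$. Put $V''=V'\setminus[t+1,t+g]$. Deleting the at most $2M^2$ intervals that meet $[t+1,t+g]$ turns $f_{V\cup V'}$ into $f_Vf_{V''}$ and $f_{V'}$ into $f_{V''}$. Each deletion changes $\log\mathcal Z$ by at most $4\varepsilon$. Hence, for intervals $V$ and $V'$,

$$\big|\log\{f_{V\cup V'}/(f_Vf_{V'})\}\big|\le16M^2\varepsilon\le1/2 .$$

Approximation by cylinder events gives $\psi(1)\le32M^2\varepsilon\le\mathsf a(g)$. Thus $\psi(k)\le\mathsf a(k)$ for $k\le g$ as well, and $\rho_\varphi$ is admissible.

For complex $\varphi$, use $\operatorname{Re}\varphi+t\operatorname{Im}\varphi$ on clusters. The resulting measure is a polynomial in $t$ of degree at most $\lceil M/g\rceil$. It is admissible for $t\in[-1,1]$ and equals $\rho_\varphi$ at $t=i$. By their integral formula, its Chebyshev coefficients have norm at most $2$. The $k$th Chebyshev polynomial has modulus at most $3^k$ at $i$. Summing over $k$ proves the bound. □

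### D.2 Isolating a pattern of spacings

Fix integers $1\le g_0<\dots<g_j\le M$. Let $N_k(S)$ be the number of spacings of $S$ that exceed $g_k$. Let $U_j(S)$ be the sum of its spacings that are at most $g_j$. The *piece* indexed by $(n_0,\dots,n_j,u)$ is the part of the sum in (12) over nonempty $S$ with $N_k(S)=n_k$ for all $k\le j$ and $U_j(S)=u$.

**Lemma D.3.** *With $\vartheta=2y^2+\log(1+2M^2)/g_0$, each piece has norm at most*

$$3^{M/g_0+2}\,(2/\varepsilon_{g_j})^{n_j+1}e^{\vartheta M}.$$

*Proof.* For complex numbers $t,t',t_0,\dots,t_{j-1}$ of modulus one, define on $g_j$-clusters of diameter less than $M$

$$\varphi(S)=\frac{\varepsilon_{g_j}}2\,t\,(t'e^{-\vartheta})^{\operatorname{diam}S}(iy)^{|S|}\prod_{k<j}t_k^{N_k(S)}.$$

We check that $|w_B|\le\varepsilon_{g_j}/2$. The last product, multiplied by the indicator that $S$ is a $g_j$-cluster, has the form $\prod_d\upsilon(d)$ over the spacings $d$ of $S$. Here $|\upsilon|\le1$, and $\upsilon(d)=1$ for $d\le g_0$.

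Expand each factor as $1+(\upsilon(d)-1)$, and call a spacing *marked* when the second term is chosen. Only spacings longer than $g_0$ contribute when marked, so there are at most $\operatorname{diam}B/g_0$ marks. There are at most $M^{2k}$ ways to place $k$ marks, each with weight of modulus at most $2^k$. The total weight of all placements is at most $(1+2M^2)^{\operatorname{diam}B/g_0}$.

For a fixed placement, the sum of $(iy)^{|S|}\zeta_S$ over compatible $S$ factorizes over sites. An endpoint of $B$ or of a mark contributes $iy\zeta$. A site inside a mark contributes $1$. Every other site contributes $1+iy\zeta$. By (12), the product has modulus at most $e^{2y^2\operatorname{diam}B}$. The factor $e^{-\vartheta\operatorname{diam}B}$ cancels both bounds, as required.

Lemma D.2 now gives $\|\rho_\varphi\|_{\rm at}\le3^{M/g_0+2}$ on the whole torus. The coefficient of $t^{n_j+1}(t')^u\prod_{k<j}t_k^{n_k-n_j}$ in $\rho_\varphi$ is the piece multiplied by $(\varepsilon_{g_j}/2)^{n_j+1}e^{-\vartheta u}$. A Fourier coefficient has norm at most the supremum over the torus, and $u\le M$. □

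### D.3 Choosing the scale

*Proof of Proposition D.1.* The empty set in (12) contributes $P_x$, which is admissible.

For polynomial and stretched-exponential envelopes, use the single threshold $g_0=M$. There are at most $M$ pieces, all with $n_0=0$. Lemma D.3 gives

$$\log\|P_\mu\|_{\rm at}\le C\log(eM)+\log_+\{1/\mathsf a(M)\}+2My^2\le C\Lambda(M)+2My^2 .$$

This argument also covers geometric envelopes with $M<8$.

For a geometric envelope with $M\ge8$, take $g_j=2^j\lceil M^{1/3}\rceil$ for $0\le j\le j_*=\lfloor\frac13\log_2M\rfloor$. Then $g_j\le2M^{2/3}\le M$. Every nonempty $S\subset[1,M]$ satisfies

$$\sum_jg_jN_j(S)=\sum_{\text{spacings }d}\ \sum_{j:g_j<d}g_j\le2M .$$

Hence there is a first index $j$ with $g_jN_j(S)\le2M/(j_*+1)$. Whether $j$ is this first index depends only on $N_0(S),\dots,N_j(S)$. The nonempty sets are therefore partitioned into at most $(j_*+1)M^{j_*+2}$ complete pieces, each with $g_jn_j\le2M/(j_*+1)$.

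Since $g_j\ge M^{1/3}$, we have $\log(2/\varepsilon_{g_j})\le Cg_j$. By Lemma D.3, the logarithm of the norm of each piece is at most

$$CM^{2/3}\log M+Cg_j(n_j+1)+2My^2\le CM/\log M+2My^2 .$$

Summing over pieces adds $O(\log^2M)$ to this exponent. □

## E Indistinguishable Populations

### E.1 Moment matching

**Lemma E.1.** *For an integer $m\ge1$ and $h>0$, there are probability measures $\pi_0,\pi_1$ on $[-h,h]$ with equal moments through order $m$ and*

$$\int(F_{\pi_0}-F_{\pi_1})^2\ge\frac h{256m}.$$

*Suppose also that a polynomial $\mu\mapsto P_\mu$ with values in a complex normed space has norm at most $e^{C_0m}$ on $|\mu|\le R$. If $h=Re^{-C_1}$ with $C_1\ge1$, then $\rho=\int P_\mu\,d(\pi_0-\pi_1)$ satisfies*

$$\|\rho\|\le4e^{-C_1}e^{(C_0-C_1)m}.\tag{13}$$

*Proof.* Let $\mathcal K_m(t)=\sum_{|k|<m}(1-|k|/m)e^{ikt}$ be the Fejér kernel, and let $\mathcal V=2\mathcal K_{2m}-\mathcal K_m$ be the de la Vallée Poussin kernel. Its Fourier coefficients equal one for $|k|\le m$. Also $|\mathcal V|\le4m$, and $|\mathcal V|$ has mean at most $3$.

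Push $\delta_0-\mathcal V(t)\,dt/(2\pi)$ forward under $t\mapsto h\sin t$. The resulting signed measure annihilates polynomials of degree at most $m$ and has a unit atom at zero. Its positive and negative parts have a common mass in $[1,2]$. Its continuous part has variation at most $1/2$ on $[-h/(8m),h/(8m)]$.

Its distribution function $F$ therefore satisfies $F(t)-F(-t)\ge1/2$ for $0<t\le h/(8m)$. This gives $\int F^2\ge h/(64m)$. Normalizing the two parts produces $\pi_0$ and $\pi_1$.

By Cauchy's estimate, the $k$th coefficient of $P_\mu$ has norm at most $e^{C_0m}R^{-k}$. Only degrees $k>m$ contribute to $\rho$, and the corresponding moment differences are at most $2h^k$. Summing the geometric series gives (13). □

All models below have uniform covariates, independent fair-coin treatment and $Y(0)=\delta_0$. Independently of $(X,A)$, each unit draws a law for its binary treated record from a prior, and $Y(1)$ is the marginal of that law. Write $\mathrm{sep}$ for the distance between the contrasts of two such models.

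Suppose the marginal puts mass $u(\mu)$ at zero, where $u$ is smooth and strictly monotone. Its quantile function is $\mathbf 1\{\cdot>u(\mu)\}$. For the priors of Lemma E.1, a change of variables gives

$$\mathrm{sep}^2=\int(F_{\pi_0}-F_{\pi_1})^2|u'|\ge\frac h{256m}\inf|u'|.\tag{14}$$

**Proposition E.2.** *(a) For each integer $1\le m\le M$, there are two models in $\mathfrak P_M$ with $\mathrm{sep}^2\ge c\,s(M/m)/m$ whose one-unit observed laws are within $e^{-2m}$ in total variation.*

*(b) There are two models in $\mathfrak P_M$ with identical observed laws and $\mathrm{sep}^2\ge c\,\tau(M,\infty)$. Under short memory, their records can be taken to be windows of strictly stationary processes with $\psi\le\mathsf a$.*

### E.2 Proof under short memory

Use the product laws $P_\mu$ of Appendix D, identifying $-1$ with $0$. Take $R=\frac12\sqrt{m/M}$. Since $|u'|=1/2$, inequality (14) gives

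$$\mathrm{sep}^2\ge e^{-C_1}/(1024\sqrt{Mm}).\tag{15}$$

By (12), $\|P_\mu\|_{\ell^1}\le e^m$ on $|\mu|\le R$. Inequality (13) with $C_0=1$ and $C_1=3$ proves (a).

For (b), take $m=\lceil\Lambda(M)\rceil\le M$. In the finite-range case $m=M$. Then $\rho=0$, because $P_\mu$ has degree $M$, and (15) completes the proof.

In the other cases, Proposition D.1 allows us to apply (13) to the norm $\|\cdot\|_{\rm at}$, with $C_0$ depending only on the envelope. Since $m\ge c\log(eM)$, comparison with (15) shows that a large constant $C_1$ gives $\|\rho\|_{\rm at}<\mathrm{sep}^2/4\le\mathrm{sep}/4$.

The measure $\rho$ is real and has total mass zero. Taking real parts in a representation, we can write $\rho=\sum_jc_j\Pi_j$ with admissible $\Pi_j$, real $c_j$, and

$$w:=\sum_jc_j^+=\sum_jc_j^-\le\mathrm{sep}/4 .$$

View $\pi_0$ and $\pi_1$ as priors on record laws, and replace them by

$$\frac{\pi_0+\sum_jc_j^-\delta_{\Pi_j}}{1+w},\qquad\frac{\pi_1+\sum_jc_j^+\delta_{\Pi_j}}{1+w}.$$

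The two observed laws are now equal. The contrasts are at distance at least $(\mathrm{sep}-w)/(1+w)\ge\mathrm{sep}/2$. Together with (15), this proves (b). □

### E.3 Proof under long memory

Here $0<b\le1$. Put $k_*=\lfloor(M/m)^{1/(1+b)}\rfloor$ and $V=\sum_{k\le k_*}k^{-b}$. Then

$$k_*^2/V\le k_*^{1+b}\le M/m,\qquad\sqrt{V/(Mm)}\asymp s(M/m)/m .$$

For real $|\mu|\le1/2$, let the innovations $U_j$ be i.i.d. on $\{0,\dots,k_*\}$ with

$$\mathsf p_k(\mu)=\mathbb P(U_j=k)=c_1k^{-2-b}(1+\mu k/k_*)\qquad(1\le k\le k_*).$$

Choose $c_1\le1/2$, depending only on the envelope, small enough that $\mathbb EU_j\le1/2$. Define $Z_t=\mathbf 1\{j+U_j>t\text{ for some }j\le t\}$. Thus $U_j$ starts a run of ones of length $U_j$. The record is a function of $M+k_*-1\le2M$ innovations. In this subsection, $P_\mu$ denotes their product law.

The variables $(Z_j)_{j\ge t+g}$ agree with functions of $(U_j)_{j>t}$ unless a run started by time $t$ reaches $t+g$. Hence

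$$\alpha(g)\le\sum_{k>g}k\,\mathsf p_k(\mu)\le2c_1g^{-b}/b\le\mathsf a(g)/2,$$

after decreasing $c_1$ if necessary. The marginal mass at zero is $u(\mu)=\prod_{j\ge0}\{1-\mathbb P(U_0>j)\}\ge1/2$. Logarithmic differentiation gives

$$-u'(\mu)\ge\tfrac12\sum_{k\ge1}k\,\mathsf p_k'=\frac{c_1V}{2k_*}.$$

We have $\sum_{k\ge1}(\mathsf p_k')^2/\mathsf p_k(0)=c_1V/k_*^2$. By Cauchy–Schwarz and $\mathsf p_0(0)\ge1/2$, the corresponding term for $k=0$ is no larger. For complex $\mu$, it follows that

$$\sum_{k\ge0}|\mathsf p_k(\mu)|\le\Big\{\sum_{k\ge0}\frac{|\mathsf p_k(\mu)|^2}{\mathsf p_k(0)}\Big\}^{1/2}\le(1+|\mu|^2V/k_*^2)^{1/2}.$$

Take $R=\frac12k_*\sqrt{m/(MV)}\le1/2$. Then $\|P_\mu\|_{\ell^1}\le e^m$ on $|\mu|\le R$, and (14) gives

$$\mathrm{sep}^2\ge ce^{-C_1}\sqrt{V/(Mm)}.\tag{16}$$

Inequality (13) with $C_0=1$ and $C_1=3$ proves (a), since passing from innovations to records cannot increase total variation.

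For (b), take $m=\lceil\log(eM)\rceil\le M$. The signed innovation law $\rho$ is invariant under permutations of the coordinates, and so are its positive and negative parts $\rho_\pm$. By (13), their common mass satisfies $w\le2e^{-C_1}(eM)^{1-C_1}$. By (16), a large constant $C_1$ ensures that $3w\le\mathsf a(M)/2$ and $\sqrt w\le\mathrm{sep}/4$.

In the first model, draw $\mu\sim\pi_0$ and give the unit the innovation law $(P_\mu+\rho_-)/(1+w)$. In the second, draw $\mu\sim\pi_1$ and use $(P_\mu+\rho_+)/(1+w)$. The observed laws coincide.

Exchangeability of the innovations gives each record a common marginal. Each record law has moved by at most $w$ in total variation. Its mixing coefficients therefore increase by at most $3w$ and remain below $\mathsf a$ at every lag within the record. Each binary quantile function moves by at most $\sqrt w$ in $\mathsf H$. The contrasts thus remain at distance at least $\mathrm{sep}/2$, which proves (b). □

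## F Proofs of the Identification and Minimax Theorems

*Proof of Theorem 3.3.* Proposition E.2(b) is the lower bound. For the upper bound, apply Proposition 5.1 with $v=e^{\Lambda(M)}$, so that $\tau(M,v)=\tau(M,\infty)$. By positivity, the observed law determines $\mathbb E[\widehat Q\mid X,A=a]$ almost everywhere. By (6) and Jensen's inequality, this function is within squared distance $C\tau(M,\infty)$ of $q_a^\star(X)$. The triangle inequality completes the proof. □

*Proof of Theorem 5.3.* For the upper bound, put $v=n^{2/(d+2)}$ and $\tau=\tau(M,v)$. Divide $[0,1]^d$ into $k^d$ equal cubes, where $k=\lceil n^{1/(d+2)}\rceil$. On each cube, estimate $q_a^\star$ by the average corrected response of the arm-$a$ units in that cube, or by zero if there are none.

Condition on covariates and labels. By (5), (6) and the Lipschitz condition, the mean squared error at a point of a cube $E$ containing $N_E$ such units is at most

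$$C\Big\{k^{-2}+\tau+\frac{1+v^{1/4}\tau}{N_E+1}\Big\}.$$

The count $N_E$ is binomial, so $\mathbb E(N_E+1)^{-1}\le1/\{n\eta P_X(E)\}$ when $P_X(E)>0$. Integrating over $P_X$ and using $k^d/n\le C/v$ bounds the risk by $C(1/v+\tau)$. By (2), $\tau\le C\tau(M,n)$.

For the lower bound, suppose first that $\log(en)\le\Lambda(M)$. Apply Proposition E.2(a) with $m=\lceil\log(en)\rceil\le M$. The two $n$-unit laws are within $ne^{-2m}\le1/2$ in total variation. If instead $\log(en)>\Lambda(M)$, apply part (b). In either case, Le Cam's two-point inequality and (2) bound the minimax risk below by $\mathrm{sep}^2/16\ge c\,\tau(M,n)$.

Finally, take $Y(0)=\delta_0$ and $Y(1)=\delta_S$ with $S$ binary, uniform covariates and fair-coin treatment. This submodel is Lipschitz regression with Bernoulli responses. Perturb the regression function $1/2$ by signed Lipschitz bumps of height $c/k$, one on each of the $k^d$ cubes. Changing one sign costs Kullback–Leibler divergence at most $Cc^2nk^{-d-2}\le1$ for small $c$. It changes the target by a squared distance of order $k^{-d-2}$. Assouad's lemma (Tsybakov, 2009) gives a lower bound of order $k^{-2}\asymp n^{-2/(d+2)}$. The larger of the two lower bounds is at least half their sum. □
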